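# Inheriting Local Smoothness in Adaptive Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally adaptive regressor is more accurate where the regression function $f$ is smoother, but its own output is typically discontinuous. We ask whether it can also be *as smooth as $f$ at every point* of a general metric space. For real outputs it can. An explicit estimate keeps the adaptive local rates and inherits the unknown pointwise Lipschitz constants of $f$ up to a factor arbitrarily close to $1$, together with all pointwise Hölder exponents $\alpha\le1$. For outputs in $\mathbb R^m$ there is a price, governed by the local dimension $d$ of the inputs. From $n$ samples, the best possible inflation of the Hölder constant has order $\min\{d,m,\ln n\}^{(\alpha-1/2)_+}$.

## 1 Introduction

Kpotufe and Garg [1], building on Lepski's method [2] and on [3], gave a kernel procedure for general metric spaces that tunes itself at each query $x$. If $f$ is $(\lambda,\alpha)$-Hölder at $x$ and the inputs have dimension $d$ near $x$, their bound on the squared error is $\tilde O(\lambda^{2d/(2\alpha+d)}n^{-2\alpha/(2\alpha+d)})$. The estimate exploits the smoothness of $f$ without sharing it, since in general it jumps wherever the selected bandwidth changes. A small perturbation of the query can then move the prediction far more than it moves $f$.

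We ask whether this is necessary. Can an estimate attain these rates and also be $(K\lambda,\alpha)$-Hölder at *every* point where $f$ is $(\lambda,\alpha)$-Hölder? How small can $K$ be? The difficulty is that $\lambda$ and $\alpha$ cannot be estimated, because an undetectable change to $f$ near $x$ alters both. One function must therefore respect, at all points at once, the smoothness conditions that the data fail to rule out.

The earlier guarantees of this kind that we know are global. The closest is Donoho's theorem [4] that, for equispaced data on an interval, wavelet soft-thresholding is with high probability as smooth as $f$, up to constants, in a scale of Besov and Triebel norms. Minimizing a roughness functional over a multiscale confidence region [5, 6] gives an estimate no rougher than $f$ in that one functional. Regression by Lipschitz extension [7, 8, 9] applies to metric or Hilbert spaces and controls a single global Lipschitz constant. These guarantees do not give smoothness at one point to the estimate of a function that is rough elsewhere.

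For real outputs we show that inheritance is essentially free, whatever the dimension. The estimate is a max-min of two-point interpolants between confidence intervals. In the noiseless case its simplest version is the Lipschitz extension formula studied by Oberman [10] and by Chambolle, Lindgren and Monneau [11]. We show that its version for intervals preserves pointwise smoothness, and that steepening the interpolants slightly makes it perform Lepski's bandwidth selection implicitly.

For vector outputs we determine $K$ up to a constant factor. It is bounded for $\alpha\le1/2$, and of order $\min\{d,m,\ln n\}^{\alpha-1/2}$ for $1/2<\alpha\le1$. One procedure attains this without knowing $\lambda$, $\alpha$ or $d$. The threshold $1/2$ is that of Minty's extension theorem [12], and the exponent $\alpha-1/2$ appears in questions of Kalton [13] and of Naor and Rabani [14] on extending globally Hölder maps. In our problem the values are noisy, the exponent is unknown, and both smoothness and dimension are assumed at a single point. Our lower bound borrows from Johnson and Lindenstrauss [15] the use of Euclidean subspaces of $\ell_1$.

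Section 2 fixes notation, Section 3 describes the estimates, Section 4 states the results, and Section 5 proves them.

## 2 Setup and Notation

### 2.1 Distribution and sample

The input $X$ has law $\mu$ on a separable metric space $(\mathcal X,\rho)$. Balls $B(x,r)$ are closed, and $B(x,\infty)=\mathcal X$. The output $Y$ lies in a closed convex set $\mathcal Y$ of diameter at most $1$, in a separable Hilbert space $H$ of dimension $m\le\infty$. By *real outputs* we mean $\mathcal Y=[0,1]$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

Fix $\delta\in(0,1)$ and put
$$L=\ln(3n^2/\delta),\qquad \varepsilon(x,h)=\sqrt{\frac{L}{n\,\mu(B(x,h))}}\in(0,\infty].$$
Let $k_0$ be the least power of two with $k_0\ge4L$, and assume $n\ge k_0$. We write $c$ for absolute constants that may change between occurrences, and $[t]_a^b$ for $t$ clipped to $[a,b]$.

**Regression function.** Let $f:\mathcal X\to\mathcal Y$ be a version of $\mathbb E[Y\mid X=x]$, and let
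$$\omega(x,r)=\sup_{y\in B(x,r)}\|f(y)-f(x)\|.$$
Let $\bar\omega(x,\cdot)$ be the least concave majorant of $\omega(x,\cdot)$. A function $g$ is *$(\lambda,\alpha)$-Hölder at $x$ on $B(x,r)$* if $\|g(y)-g(x)\|\le\lambda\rho(x,y)^\alpha$ for all $y\in B(x,r)$. For $\alpha=1$ we say *$\lambda$-Lipschitz at $x$*.

**Notion of dimension.** We use the definition of [1, 3].

**Definition 1.** For $C,d\ge1$, the measure $\mu$ is *$(C,d)$-homogeneous at $x$ on $B(x,r)$* if $\mu(B(x,r'))\le Ct^{-d}\mu(B(x,tr'))$ for all $r'\le r$ and $0<t<1$.

When no ball is mentioned in either definition, $r=\infty$.

### 2.2 Local averages

For each power of two $k\in[k_0,n]$ we form disjoint sets of $k$ indices, called *cells*. Start with all indices available. Among the balls centered at an available $X_i$ and containing at least $k$ available points, take one of least radius. Make $k$ of those points a cell and remove them. Repeat until fewer than $k$ remain, breaking ties by index.

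Over all $k$ there are at most $2n/k_0\le n/2$ cells. For a cell $S$ let
$$\bar Y_S=\frac1{|S|}\sum_{i\in S}Y_i,\qquad \sigma_S=\sqrt{2L/|S|},\qquad R_S(x)=\max_{i\in S}\rho(x,X_i).$$
Each $R_S$ is $1$-Lipschitz.

## 3 Procedures

### 3.1 Real outputs

Fix $\kappa\ge1$ and let $\psi(s)=[\frac12+\kappa(s-\frac12)]_0^1$. Put $\ell_S=\bar Y_S-\sigma_S$ and $u_S=\bar Y_S+\sigma_S$. For cells $S,T$ define, with $0/0=1/2$,
$$f_{S,T}(x)=\ell_S-(\ell_S-u_T)_+\ \psi\!\left(\frac{R_S(x)}{R_S(x)+R_T(x)}\right).$$
The estimate is
$$\hat f_\kappa(x)=\Big[\max_S\min_Tf_{S,T}(x)\Big]_0^1 .$$

### 3.2 Vector outputs

Maxima and minima are no longer available. We replace them by a center of a weighted family of points.

**Centers.** Let $(F_i)$ be points of $H$ with finitely supported weights $\theta_i\ge0$. Write $\{\theta>s\}$ for $\{i:\theta_i>s\}$, and set
$$D(\theta)=\int_0^1\operatorname{diam}\{F_i:\theta_i>s\}\,ds,\qquad \tau_s=\frac1{\ln(e\,|\{\theta>s\}|)}.$$

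When $\max\theta=3$, define $v(\theta)=\sum_i p_iF_i$, where $p$ minimizes
$$J(p)=\Big\|\sum_ip_iF_i\Big\|^2-\sum_ip_i\|F_i\|^2+D(\theta)^2\sum_i\left(\int_0^1\frac{p_i^{1+\tau_s}}{1+\tau_s}\,ds-2\theta_ip_i\right)$$
over probability vectors on $\{\theta>1\}$. If $D(\theta)>0$, then $J$ is strictly convex. If $D(\theta)=0$, then $J=0$, and we take for $p$ a point mass at an index of weight $3$. The first two terms of $J$ alone would give the center of the smallest enclosing ball.

When the family is finite and $\max\theta=4$, we define $V(\theta)$ by first merging nearby points. If $D(\theta)=0$, let $V(\theta)$ be the common value of the $F_i$ with $\theta_i>1$. Otherwise proceed as follows.

For each $j\in\mathbb Z$, fix a maximal $2^j$-separated subset $\mathcal N_j$ of $\{F_i\}$, independently of $\theta$, and assign each $F_i$ to a nearest point $z_j(i)\in\mathcal N_j$. Let $b$ equal $3$ on $[1,2]$, vanish outside $(1/2,4)$, and be linear in between. Give the index $(j,z)$, for $z\in\mathcal N_j$, the point $z$ and the weight
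$$\tilde\theta_{j,z}=\min\Big\{b\big(2^{-j}D(\theta)\big),\ \max_{i:\,z_j(i)=z}(\theta_i-1)_+\Big\}.$$
Then $\max\tilde\theta=3$, and we set $V(\theta)=v(\tilde\theta)$.

**Bandwidth.** Define
$$\sigma(x,r)=\min_{S:\,R_S(x)\le r}\sigma_S,\qquad \Gamma(x,r)=\max_{S,T:\,R_S(x),R_T(x)\le r}\big(\|\bar Y_S-\bar Y_T\|-\sigma_S-\sigma_T\big)_+,$$
with $\min\emptyset=\infty$ and $\max\emptyset=0$. The bandwidth is given by a rule of Lepski's type:
$$\hat h(x)=\min\{r\ge0:\Gamma(x,9r)\ge\sigma(x,r)\}.$$
If the inequality holds at $(x,r)$, it holds at $(y,r+\rho(x,y))$. Hence $\hat h$ is either $1$-Lipschitz or identically infinite. In the latter case, let $\hat f$ be the constant $\bar Y_S$ for a largest cell $S$.

**Estimate.** If $\hat h$ is finite, let $Q_S(x)=\min\{R_T(x):|T|>|S|\}$, and give the point $\bar Y_S$ the weight
$$\theta_S(x)=\left[\min\Big\{9-\frac{R_S(x)}{\hat h(x)},\ \frac{Q_S(x)}{\hat h(x)}-1\Big\}\right]_0^4 .$$
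A largest cell among those with $R_S(x)\le5\hat h(x)$ has weight $4$. The estimate is $\hat f(x)=V(\theta(x))$, which lies in $\mathcal Y$. If $\hat h(x)=0$ we output $Y_1$; this does not occur on the event analyzed below.

## 4 Discussion of Results

The first theorem makes no assumption on $\mu$ or $f$.

**Theorem 1 (Real outputs).** *Let $\kappa\ge1$. With probability at least $1-\delta$, the following hold simultaneously for all $x\in\mathcal X$.*

*(a) Let $r\in(0,\infty]$, and let $w:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Write $s=\rho(x,y)+\rho(x,z)$. If $|f(y)-f(z)|\le w(s)$ for all $y,z\in B(x,r)$, then*
$$|\hat f_\kappa(y)-\hat f_\kappa(z)|\le\max\{w(\kappa s),\ \kappa s/r\}\qquad\text{for all }y,z\in\mathcal X.$$

*(b) For all $h>0$,*
$$|\hat f_\kappa(x)-f(x)|\le\bar\omega(x,30h)+6\,\varepsilon(x,h).$$
*If $\kappa>1$, the first term can be replaced by $\omega\big(x,15\tfrac{\kappa+1}{\kappa-1}h\big)$.*

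Take $\kappa=1$ and $r=\infty$ in (a). Then:

- At every point where $f$ is $\lambda$-Lipschitz, $\hat f_1$ is $\lambda$-Lipschitz, with the same $\lambda$.
- At every point where $f$ is $(\lambda,\alpha)$-Hölder with $\alpha\le1$, $\hat f_1$ is $(2^{1-\alpha}\lambda,\alpha)$-Hölder.
- Every global concave modulus of continuity of $f$ is also one of $\hat f_1$.

In particular, the pointwise Lipschitz constants of $\hat f_1$ are simultaneous lower confidence bounds for those of $f$.

**Theorem 2 (Vector outputs).** *With probability at least $1-\delta$, the following hold simultaneously for all $x\in\mathcal X$.*

*(a) Let $\alpha\in(0,1]$. Suppose that, at $x$ on $B(x,r)$, $f$ is $(\lambda,\alpha)$-Hölder and $\mu$ is $(C,d)$-homogeneous. Suppose also that $r=\infty$ or $\lambda r^\alpha\ge\sqrt L\,\varepsilon(x,r/900)$. Then $\hat f$ is $(K\lambda,\alpha)$-Hölder at $x$ on $B(x,r/100)$, with*
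$$K=c\,\min\{d+\ln C,\ m,\ \ln n\}^{(\alpha-1/2)_+}.$$
*Without homogeneity, the same holds with the term $d+\ln C$ omitted.*

*(b) For all $h>0$, $\ \|\hat f(x)-f(x)\|\le21\,\omega(x,135h)+84\,\varepsilon(x,h)$.*

The condition on $r$ plays the role of the condition $r>r_n$ in [1]. For $x$ in the support of $\mu$ and fixed $r,\lambda>0$, it holds for all large $n$.

Smoothness costs nothing in the rate. Suppose $f$ is $(\lambda,\alpha)$-Hölder and $\mu$ is $(C,d)$-homogeneous at $x$ on $B(x,r)$, now with $r<\infty$ and any $\alpha>0$. Choose $h$ by $\lambda^2h^{2\alpha+d}=Cr^dL/(n\mu(B(x,r)))$. Once $135h\le r$, we have $\varepsilon(x,h)\le\lambda h^\alpha$, and so
$$\|\hat f(x)-f(x)\|^2\le c\,135^{2\alpha}\,\lambda^{2d/(2\alpha+d)}\left(\frac{Cr^dL}{n\,\mu(B(x,r))}\right)^{2\alpha/(2\alpha+d)}.$$
The same holds for $\hat f_\kappa$ with $\kappa>1$, with $15\frac{\kappa+1}{\kappa-1}$ in place of $135$. This is the rate of [1], without the global dimension bound, covering numbers or upper bound on the mass of balls used there.

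The factor $K$ cannot be improved, even by an estimate that knows $\mu$ and $\alpha$.

**Theorem 3 (Lower bound).** *For every $A\ge1$ there is $c_A>0$ with the following property. Whenever $\Lambda=\min\{d,m,\ln n\}\ge1/c_A$, there are a space $(\mathcal X,\rho,\mu)$ and a set $\mathcal Y\subset\mathbb R^m$ such that the following holds for all $\alpha\in[1/2,1]$. Suppose that, for every distribution with marginal $\mu$, an estimate $\tilde f$ satisfies both conditions below with probability at least $3/4$.*

*(i) For all $x$ and $h$, $\ \|\tilde f(x)-f(x)\|\le A\,\omega(x,Ah)+A\sqrt{\ln n/(n\mu(B(x,h)))}$.*

*(ii) For all $x$ and $\lambda$, if $f$ is $(\lambda,\alpha)$-Hölder at $x$ and $\mu$ is $(3,d)$-homogeneous at $x$, then $\tilde f$ is $(K\lambda,\alpha)$-Hölder at $x$.*

*Then $K\ge c_A\Lambda^{\alpha-1/2}$.*

Two restrictions in Theorem 1 are also necessary. Exponents above $1$ improve the rate but cannot be inherited. Exact inheritance ($\kappa=1$) rules out the faster rates at such points.

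**Proposition 1.** *Let $Y\in\{0,1\}$.*

*(a) Let $\mu$ be uniform on $\mathcal X=[0,1]$, and let $\alpha>1$. Suppose that for every $f$, with probability at least $3/4$, $\tilde f$ is $\alpha$-Hölder with some constant at every point where $f$ is. Then for $f(x)=(1+x)/3$, the estimate $\tilde f$ is constant with probability at least $3/4$.*

*(b) Let $\mathcal X=[0,1]\cup\{2\}$, with half the mass uniform on $[0,1]$ and half at $2$. Suppose that for every $f$, with probability at least $3/4$, $\tilde f$ is $\lambda$-Lipschitz at $0$ whenever $f$ is. Let $f_0$ equal $1/4$ on $[0,1]$ and $3/4$ at $2$. Under $f_0$, with probability at least $1/2$, the error of $\tilde f$ is at least $cn^{-1/3}$ at $0$ or at $2$.*

In the example of (b), Theorem 1 with any fixed $\kappa>1$ gives error $O(\sqrt{L/n})$ at both points.

Theorem 1 rests on the fact that maxima and minima preserve smoothness at a point, so only two-point interpolants need to be examined. For Theorem 2 we show that a change of $\eta$ in the weights moves the center of $N$ points by at most $c\min\{\sqrt\eta,\eta\sqrt{\ln (eN)}\}$ times their diameter. At a point of dimension $d$, only $Ce^{O(d)}$ cells have positive weight. For Theorem 3 we flatten $f$ near points that the estimate cannot locate, which forces it to be smooth at most points. The Efron–Stein inequality then bounds how smooth an accurate function can be.

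## 5 Analysis

### 5.1 Supporting lemma

**Lemma 1.** *With probability at least $1-\delta$, the following hold.*

*(a) For every cell $S$, $\ \|\bar Y_S-|S|^{-1}\sum_{i\in S}f(X_i)\|\le\sigma_S$.*

*(b) For all $x,h$ with $n\mu(B(x,h))\ge2k_0$, some cell $S$ has $R_S(x)\le15h$ and $|S|\ge n\mu(B(x,h))/4$. In particular, $\sigma_S\le3\varepsilon(x,h)$.*

*(c) Every ball $B(x,r)$ contains at most $\max\{k_0,16n\mu(B(x,3r))\}$ sample points.*

If the hypothesis of (b) fails, then $\varepsilon(x,h)>1/4$, because $k_0<8L$.

*Proof.* (a) Independent centered $H$-valued variables $\xi_1,\dots,\xi_k$ of norm at most $1$ satisfy $\mathbb P(\|\sum\xi_i\|\ge t)\le2e^{-t^2/(2k)}$ [16]. The cells depend only on the inputs. Conditioning on these, (a) fails with probability at most $ne^{-L}$.

(b) Fix a power of two $k\in[k_0,n/2]$. Call $z$ *bad* if the smallest ball around $z$ of mass at least $2k/n$ contains fewer than $k$ sample points. By Chernoff's bound, each $z$ is bad with probability at most $e^{-k/4}\le e^{-L}$. By Fubini's theorem and Markov's inequality, the bad set has mass less than $2k/n$, except with probability $ne^{-L}/(2k)$. These probabilities sum to at most $ne^{-L}$.

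Given $x$ and $h$, take the largest $k$ with $2k\le n\mu(B(x,h))$. Then $B(x,h)$ contains a point $z$ that is not bad. Since $B(x,h)\subset B(z,2h)\subset B(x,3h)$, the last ball contains $k$ sample points. Consider the first cell of size $k$ that removes one of these points. All $k$ were then available, so this cell lies in a ball of radius at most $6h$. Hence $R_S(x)\le3h+12h$.

(c) Fix $i$ and a power of two $k\in[k_0,n]$. Let $O$ be the union of the balls around $X_i$ of mass at most $k/(8n)$, so that $\mu(O)\le k/(8n)$. By Chernoff's bound, $O$ contains at least $3k/4$ of the other sample points with probability at most $2^{-3k/4}\le e^{-L}$. So, except with probability $n^2e^{-L}$, every such $O$ contains fewer than $k$ sample points.

Suppose $B(x,r)$ contains $k$ sample points, including $X_i$. Then $B(X_i,2r)\not\subset O$, so $\mu(B(x,3r))>k/(8n)$. Taking the largest such $k$ gives (c).

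The total failure probability is at most $3n^2e^{-L}=\delta$. $\square$

Theorems 1 and 2 are proved on the event of Lemma 1.

### 5.2 Real outputs

*Proof of Theorem 1.* (a) A bound on $|g(y)-g(z)|$ shared by a family of functions passes to their maxima, minima and clipped versions. It therefore suffices to treat $f_{S,T}$.

This function is constant unless $\ell_S>u_T$. In that case Lemma 1(a) gives $i\in S$ and $j\in T$ with
$$0<\ell_S-u_T\le f(X_i)-f(X_j).\tag{1}$$
In particular $X_i\neq X_j$, so $R_S+R_T$ never vanishes. Let $a,b$ be the values of $R_S,R_T$ at $x$, and $a',b'$ their values at $y$. Then
$$\left|\frac{a'}{a'+b'}-\frac a{a+b}\right|=\frac{|a'(b-b')+b'(a'-a)|}{(a+b)(a'+b')}\le\frac{\rho(x,y)}{a+b}.$$
The same holds for $z$. With $t=a+b$, we obtain
$$|f_{S,T}(y)-f_{S,T}(z)|\le(\ell_S-u_T)\min\{1,\kappa s/t\}.$$
If $t\le r$, then (1) gives $\ell_S-u_T\le w(t)$, and $w(t)\min\{1,\kappa s/t\}\le w(\kappa s)$ by concavity and monotonicity. If $t>r$, then $\ell_S-u_T\le1$ gives the bound $\kappa s/r$.

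(b) We may assume $\varepsilon(x,h)\le1/4$. Take $S$ from Lemma 1(b), and omit the argument $x$. For any cell $T$, Lemma 1(a) gives $u_T\ge f-\omega(R_T)$ and $\ell_T\le f+\omega(R_T)$. Put $s_T=R_S/(R_S+R_T)$ and $\psi_T=\psi(s_T)$. Since $\psi(1-s)=1-\psi(s)$,
$$f_{S,T}=(1-\psi_T)\ell_S+\psi_T\min\{\ell_S,u_T\},\qquad f_{T,S}\le(1-\psi_T)u_S+\psi_T\max\{u_S,\ell_T\}.$$
Before clipping, the estimate lies between $\min_Tf_{S,T}$ and $\max_Tf_{T,S}$. Hence
$$|\hat f_\kappa-f|\le2\sigma_S+\max_T\big[(1-\psi_T)\,\omega(R_S)+\psi_T\,\omega(\max\{R_S,R_T\})\big].$$

If $R_T\le R_S$, the bracket equals $\omega(R_S)$. If $R_T>R_S$, then $\psi_T\le s_T$, and the bracket is at most
$$\bar\omega\big((1-s_T)R_S+s_TR_T\big)\le\bar\omega(2R_S).$$
When $\kappa>1$, we also have $\psi_T=0$ unless $R_T\le\frac{\kappa+1}{\kappa-1}R_S$, so the bracket is at most $\omega(\frac{\kappa+1}{\kappa-1}R_S)$. Conclude with $R_S\le15h$ and $\sigma_S\le3\varepsilon(x,h)$. $\square$

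### 5.3 Stability of the centers

Let $\theta,\theta'$ be two weightings of the same points, with $\eta=\|\theta-\theta'\|_\infty<1$. Let $\bar N$ be the number of indices with positive weight in either, and $\bar D$ the diameter of the corresponding points. Write $D=D(\theta)$ and $D'=D(\theta')$, and assume by symmetry that $D\ge D'$. For $\Lambda\ge1$ put
$$\Phi_\Lambda(\eta)=\min\{\sqrt\eta,\ \eta\sqrt\Lambda\}.$$
Taking a weighted geometric mean of the two terms gives
$$\Phi_\Lambda(\eta)\le\Lambda^{(\alpha-1/2)_+}\eta^\alpha\qquad(0<\alpha\le1).\tag{2}$$

We have $\{\theta>s\}\subset\{\theta'>s-\eta\}$ for $s\ge\eta$, and symmetrically. So any increasing set function $G$ with values in $[0,a]$ satisfies
$$\left|\int_0^1G(\{\theta>s\})\,ds-\int_0^1G(\{\theta'>s\})\,ds\right|\le a\eta.\tag{3}$$
In particular $D-D'\le\bar D\eta$. Note also that $\operatorname{diam}\{F_i:\theta_i>1\}\le D\le\bar D$.

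**Lemma 2.** *If $\max\theta=\max\theta'=3$, then $\|v(\theta)-v(\theta')\|\le13\bar D\,\Phi_\Lambda(\eta)$, where $\Lambda=\ln(e\bar N)$.*

*Proof.* Primes refer to $\theta'$. Let $\zeta(t)=\int_0^1t^{\tau_s}ds$ for $t\in[0,1]$, and let $e_i(p)=\zeta(p_i)-2\theta_i\in[-6,1]$. By (3), $|\zeta-\zeta'|\le\eta$. At the minimizer $p$, with $v=v(\theta)$,
$$\partial_iJ=2\langle v,F_i\rangle-\|F_i\|^2+D^2e_i(p)=\|v\|^2-\|v-F_i\|^2+D^2e_i(p).$$

*Support.* Suppose $D>0$, $p_i>0$ and $\theta_j=3$. Optimality gives $\partial_iJ\le\partial_jJ$, so
$$D^2(6-2\theta_i)\le\|v-F_i\|^2+D^2\le2D^2 .$$
Thus $p$ is supported on $\{\theta\ge2\}$, which also holds when $D=0$. The same applies to $p'$. Since $\eta<1$, each of $p,p'$ is feasible for the other's problem.

*Perturbation.* Adding the two first-order optimality conditions gives $\langle\nabla J(p)-\nabla J'(p'),p-p'\rangle\le0$. With $z=\|p-p'\|_1$, this implies
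$$2\|v-v'\|^2+D^2\langle e(p)-e(p'),p-p'\rangle\le z\,\|D'^2e'(p')-D^2e(p')\|_\infty\le15D\bar D\eta z.\tag{4}$$
The last step uses $6(D^2-D'^2)+3D^2\eta\le15D\bar D\eta$.

*Strong convexity.* Let $a_i=\max\{p_i,p_i'\}$, and sum over the indices with $a_i>0$. These all lie in $\{\theta>1\}$. Fix $s\in[0,1]$ and write $\tau=\tau_s\in[1/\Lambda,1]$. By Hölder's inequality,
$$\sum_i a_i^{1-\tau}\le2\,|\{\theta>1\}|^\tau\le2e.$$
By the mean value theorem and Cauchy–Schwarz,
$$\sum_i(p_i^\tau-p_i'^\tau)(p_i-p_i')\ge\tau\sum_ia_i^{\tau-1}(p_i-p_i')^2\ge\frac{z^2}{2e\Lambda}.$$
Integrating over $s$ and substituting in (4) gives
$$2\|v-v'\|^2\le15\bar D\eta\,(Dz)-\frac{(Dz)^2}{2e\Lambda}.$$
Since $Dz\le2\bar D$, the right side is at most $30\bar D^2\eta$. Maximizing over $Dz$ shows that it is also at most $(15\bar D\eta)^2e\Lambda/2$. $\square$

**Lemma 3.** *Let $\max\theta=\max\theta'=4$. Then $\|V(\theta)-F_i\|\le3D(\theta)$ whenever $\theta_i>1$. Moreover,*
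$$\|V(\theta)-V(\theta')\|\le c\bar D\,\Phi_\Lambda(\eta),\qquad\Lambda=\min\{m,\ln(e\bar N)\}.$$

*Proof.* The first claim is immediate if $D=0$. Otherwise, if $\tilde\theta_{j,z}>0$, then $2^j<2D$ and $z$ is within $2^j$ of a point of weight above $1$. So $z$ is within $3D$ of every such point, and the claim follows by convexity.

Choose $i$ with $\theta_i=4$, so that $\theta_i'>1$. If $D\le50\bar D\eta$, the first claim gives $\|V(\theta)-V(\theta')\|\le300\bar D\eta$, which suffices.

Otherwise $D'>0.98D$. Every index $(j,z)$ with positive weight in $\tilde\theta$ or $\tilde\theta'$ then has $D/5<2^j<2D$ and $\|z-F_i\|\le3D$. There are at most four such $j$. Each contributes at most $\bar N$ indices, and at most $31^m$ by a volume comparison. Since $b$ is $6$-Lipschitz,
$$\|\tilde\theta-\tilde\theta'\|_\infty\le30\eta\bar D/D<1.$$
Lemma 2 gives the bound $78D\,\Phi_{6\Lambda}(30\eta\bar D/D)$. This is at most $c\bar D\Phi_\Lambda(\eta)$, because $\Phi_{6\Lambda}(t\eta)\le\sqrt6\,t\,\Phi_\Lambda(\eta)$ for $t\ge1$. $\square$

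### 5.4 Adaptivity and inheritance for vector outputs

By Lemma 1(a), $\Gamma(x,r)\le2\omega(x,r)$. In particular $\hat h>0$. Call $S$ *active at $y$* if $\theta_S(y)>0$.

**Lemma 4.** *Suppose $\hat h$ is finite and $S$ is active at $y$.*

*(a) For every $x$, $\ \|\bar Y_S-f(x)\|\le3\omega\big(x,9\hat h(x)+10\rho(x,y)\big)$.*

*(b) If $R_T(y)<\hat h(y)$, then $\|\bar Y_S-\bar Y_T\|\le3\sigma_T$.*

*Proof.* Being active means $R_S(y)<9\hat h(y)$ and $Q_S(y)>\hat h(y)$. The second inequality gives
$$\sigma_S\le\sigma(y,\hat h(y))\le\Gamma(y,9\hat h(y)).$$

For (a), let $r=9\hat h(x)+10\rho(x,y)$. Then $B(y,9\hat h(y))\subset B(x,r)$. So $\sigma_S\le\Gamma(x,r)\le2\omega(x,r)$, while $\|\bar Y_S-f(x)\|\le\sigma_S+\omega(x,r)$.

For (b), choose $r<\hat h(y)$ with $R_T(y)\le r$ and $R_S(y)\le9r$. Then $\Gamma(y,9r)<\sigma(y,r)\le\sigma_T$, and also $\sigma_S\le\sigma_T$. $\square$

*Proof of Theorem 2.* First suppose $\hat h$ is finite. By Lemma 3, if all averages active at $y$ are within distance $a$ of some point, then $\hat f(y)$ is within $7a$ of that point.

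(b) We may assume $\varepsilon(x,h)\le1/4$. Take a cell $T$ from Lemma 1(b). If $R_T(x)<\hat h(x)$, Lemma 4(b) puts all active averages within $4\sigma_T+\omega(x,15h)$ of $f(x)$. Otherwise $\hat h(x)\le15h$, and Lemma 4(a) puts them within $3\omega(x,135h)$ of $f(x)$. Either case gives (b).

(a) Let $t=\rho(x,y)\le r/100$, and write $\hat h=\hat h(x)$. If $t\ge\hat h/10$, Lemma 4(a) puts both $\hat f(x)$ and $\hat f(y)$ within $21\omega(x,100t)\le c\lambda t^\alpha$ of $f(x)$. So assume $t<\hat h/10$.

We first compare the weights. Let $R\ge0$ be $1$-Lipschitz, and let $u,u'$ be the values of $\min\{9,R(\cdot)/\hat h(\cdot)\}$ at $x,y$. If $u'<u$, then
$$u\hat h\le R(x)\le u'(\hat h+t)+t\le u'\hat h+10t.$$
If $u'>u$, then
$$u\hat h=R(x)\ge u'(\hat h-t)-t\ge u'\hat h-10t.$$
Apply this to each $R_S$ and each finite $Q_S$; an infinite $Q_S$ is infinite everywhere. We obtain $\|\theta(x)-\theta(y)\|_\infty\le10t/\hat h<1$. By Lemma 3,
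$$\|\hat f(x)-\hat f(y)\|\le c\bar D\,\Phi_\Lambda(10t/\hat h),\qquad\Lambda=\min\{m,\ln(e\bar N)\},\tag{5}$$
where $\bar N\le n$ and $\bar D$ refer to the cells active at $x$ or $y$.

*Case $30\hat h\le r$.* Lemma 4(a) gives $\bar D\le6\omega(x,10\hat h)\le60\lambda\hat h^\alpha$. A cell $S$ active at $x$ or $y$ satisfies $R_S(x)<10\hat h$ and $Q_S(x)>\hat h-2t>3\hat h/4$. By Lemma 1(b) with $h=\hat h/20$, its size is at least
$$k=\max\{k_0,\ n\mu(B(x,\hat h/20))/4\}.$$
Cells of equal size are disjoint, and sizes are powers of two. Lemma 1(c) and homogeneity therefore give
$$\bar N\le\frac2k\max\{k_0,16n\mu(B(x,30\hat h))\}\le128\,C\,600^d .$$
The claim follows from (5) and (2). Without homogeneity, use $\bar N\le n$ instead.

*Case $30\hat h>r$.* Write $\varepsilon=\varepsilon(x,r/900)$. If $\varepsilon\le1/4$, Lemma 1(b) gives a cell $T$ with $R_T(x)<\hat h/2$ and $\sigma_T\le3\varepsilon$. Then also $R_T(y)<\hat h(y)$, so Lemma 4(b) gives $\bar D\le18\varepsilon$. This bound is trivial if $\varepsilon>1/4$. Since $\Lambda\le L$, the right side of (5) is at most
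$$c\,\varepsilon\sqrt L\,t/r\le c\lambda r^{\alpha-1}t\le c\lambda t^\alpha .$$

Finally, suppose $\hat h\equiv\infty$. Then $\hat f$ is constant, so (a) is trivial. The proof of Lemma 4(b) applies to a largest cell $S$ and every $T$, which gives (b). $\square$

### 5.5 Lower bounds

**A thin neighborhood of a Euclidean subspace.** Let $N=2q$, and equip $\mathbb R^N$ with the norms
$$|u|_1=\frac1N\sum_j|u_j|,\qquad \|u\|=\Big(\frac1N\sum_j u_j^2\Big)^{1/2}.$$
Inner products are those of $\|\cdot\|$. By Kashin's theorem [17], there are an absolute constant $K_0\ge1$ and a $q$-dimensional subspace $E$ on which $\|z\|\le K_0|z|_1$. Let $P$ be the orthogonal projection onto $E$.

Fix $0<\gamma\le1/(300K_0)$. For independent standard Gaussian vectors $W_0,W$ in $\mathbb R^N$, put
$$Z=PW_0,\qquad U=Z+\gamma W .$$
Let $\nu$ be the law of $U$ and $\varphi$ its density. Balls and distances in $\mathbb R^N$ refer to $|\cdot|_1$. Define
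$$\mathcal T=\{u:\operatorname{dist}(u,E)\le2\gamma,\ \varphi(u)\ge e^{-N}\varphi(0)\}.$$
For large $q$, we have $\nu(\mathcal T^c)\le2\,\mathbb P(\chi_N^2>2N)\le1/(2q^2)$. The covariance of $U$ is at most $2I$, so $|u|_1\le2$ on $\mathcal T$.

We need two bounds on the mass of balls:
$$\nu(B(u,tr))\ge t^{4q}\,\nu(B(u,r))\qquad(u\in\mathcal T,\ 0<t<1),\tag{6}$$
$$\nu(B(u,r))\le(5K_0r)^q\qquad(u\in\mathbb R^N).\tag{7}$$
For (6), log-concavity gives $\varphi(u+t(y-u))\ge e^{-N(1-t)}\varphi(y)\ge t^N\varphi(y)$; now change variables. For (7), condition on $W$. The event then confines $Z$ to a subset of $E$ of ordinary Euclidean diameter at most $2K_0r\sqrt{2q}$. The density of $Z$ on $E$ is at most $(2\pi)^{-q/2}$, and the Euclidean unit ball has volume at most $(2\pi e/q)^{q/2}$.

Choose a Borel map $\pi:\mathbb R^N\to E$ with $|u-\pi(u)|_1\le\operatorname{dist}(u,E)+\gamma$. Let $\Pi$ be the metric projection of $(E,\|\cdot\|)$ onto its ball of radius $1/2$, and put $g=\Pi\circ\pi$. By the triangle inequality,
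$$\|g(u')-g(u)\|\le K_0(2|u-u'|_1+6\gamma)\qquad(u\in\mathcal T,\ u'\in\mathbb R^N).\tag{8}$$
We regard $(E,\|\cdot\|)$ as a subspace of $\mathbb R^m$, for $m\ge q$.

**Lemma 5.** *Let $q$ be large. Suppose $F:\mathbb R^N\to\mathbb R^m$ satisfies $\|F-g\|\le1/20$ on $\mathcal T$. Suppose also that $F$ is $(K',\alpha)$-Hölder at each point of a Borel set $G\subset\mathcal T$ with $\nu(G)\ge1-q^{-2}$, where $\alpha\in[1/2,1]$. Then $K'\ge\gamma q^{\alpha-1/2}/27$.*

*Proof.* By projecting, we may assume that $F$ takes values in $E$. A real $\alpha$-Hölder function on a subset of a metric space extends with the same constant [18]. Extend each coordinate of $F|_G$ in this way, and then project onto the unit ball of $E$. The resulting map $\tilde F$ equals $F$ on $G$, has norm at most $1$, and is globally $(\sqrt qK',\alpha)$-Hölder.

Let $U^{(j)}$ be $U$ with the $j$th coordinate of $W$ resampled. Then $|U-U^{(j)}|_1=\gamma\Delta/N$, where $\mathbb E\Delta^2=2$ and $\mathbb E\Delta^4=12$. Both points lie in $G$ except with probability $2q^{-2}$. By Cauchy–Schwarz,
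$$\mathbb E\|\tilde F(U)-\tilde F(U^{(j)})\|^2\le K'^2(\gamma/N)^{2\alpha}\big(2+q\sqrt{24q^{-2}}\big)\le7K'^2(\gamma/N)^{2\alpha}.$$
The Efron–Stein inequality, applied conditionally on $Z$, gives
$$\mathcal V:=\mathbb E\big\|\tilde F(U)-\mathbb E[\tilde F(U)\mid Z]\big\|^2\le\tfrac72NK'^2(\gamma/N)^{2\alpha}.\tag{9}$$

We now bound $\mathcal V$ from below. We have $\|g(U)-\Pi Z\|\le K_0\gamma(2|W|_1+1)$. Hence the $L^2$ norm of $\tilde F(U)-\Pi Z$ is at most $1/20+3/(2q)+3K_0\gamma\le1/10$. Also $\mathbb E\|Z\|^2=1/2$, and
$$\mathbb E\langle\Pi Z,Z\rangle\ge\tfrac14\mathbb P(\|Z\|\ge\tfrac12)\ge\tfrac18.$$
Therefore $\mathbb E\langle\tilde F(U),Z\rangle\ge1/20$.

The centered vector $PW-\gamma Z$ is jointly Gaussian with $U$ and uncorrelated with it, so the two are independent. Since $PW$ is centered and independent of $Z$,
$$\frac\gamma{20}\le\gamma\,\mathbb E\langle\tilde F(U),Z\rangle=\mathbb E\langle\tilde F(U),PW\rangle\le\sqrt{\mathcal V/2}.$$
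Together with (9), this gives $K'^2\ge\gamma^{2-2\alpha}N^{2\alpha-1}/700$. $\square$

*Proof of Theorem 3.* Set
$$h=\frac1{200A^2K_0},\qquad\beta=4(4/h)^4,\qquad\gamma=\frac1{20K_0\beta},$$
$$q=\Big\lfloor\min\Big\{\frac d5,\ m,\ \frac{\ln n}{3\ln\beta}\Big\}\Big\rfloor,\qquad M=\Big\lfloor\frac n{\beta^q\ln n}\Big\rfloor .$$
By taking $c_A$ small, we may assume that $q$ and $n$ are large in terms of $A$. Then $M\ge\sqrt n$ and $n/M\le2\beta^q\ln n$. Since $q$ is at least a multiple of $\Lambda$ depending only on $A$, it suffices to derive a contradiction from
$$10K_0K<\gamma q^{\alpha-1/2}/27.\tag{10}$$

*The space.* Let $\mathcal X=\mathbb R^N\times\{1,\dots,M\}$, with metric $\max\{|u-u'|_1,|s-s'|\}$. Let $\mu$ be the product of $\nu$ and the uniform measure. In the second factor, a ball of radius $r$ has between $\min\{M,\lfloor r\rfloor+1\}$ and $\min\{M,2r+1\}$ points, so that factor is $(3,1)$-homogeneous.

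By (6), $\mu$ is $(3,4q+1)$-homogeneous, and hence $(3,d)$-homogeneous, at each $(u,s)$ with $u\in\mathcal T$. For such $u$ we have $\mathcal T\subset B(u,4)$, so (6) also gives $\mu(B((u,s),h))\ge(h/4)^{4q}/(2M)$.

*The distributions.* Let $a=1/(2q)$, and draw $\xi_1,\dots,\xi_M$ independently from $\nu$. Define
$$f(u,s)=\begin{cases}a\,g(\xi_s)&\text{if }|u-\xi_s|_1\le\gamma,\\ a\,g(u)&\text{otherwise.}\end{cases}$$
Let $e_1,\dots,e_q$ be an orthonormal basis of $E$, and let $\mathcal Y$ be its ball of radius $1/2$. Given $X=x$, let $Y=\pm e_j/2$ with probability $(1\pm2q\langle f(x),e_j\rangle)/(2q)$. The conditional mean is $f(x)$, and all these probabilities lie in $[\frac1{4q},\frac3{4q}]$.

By (8), for $u\in\mathcal T$ and any $(u',s')$,
$$\|f(u',s')/a-g(u)\|\le K_0(2|u-u'|_1+8\gamma).\tag{11}$$
Now $f$ is constant within distance $\gamma$ of $(\xi_s,s)$, and its range has diameter at most $a$. So (11) shows that $f$ is $(10K_0a,\alpha)$-Hölder at $(\xi_s,s)$ whenever $\xi_s\in\mathcal T$.

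*Accuracy forces rough points.* If (i) holds, then (11) gives, for all $u\in\mathcal T$ and all $s$,
$$\|\tilde f(u,s)/a-g(u)\|\le2A^2K_0h+24AK_0\gamma+3qA2^{-q}\le1/20 .$$
Let $\mathcal A$ be the event that the left side is at most $1/20$ for all such $u,s$. This event depends only on $\tilde f$.

Let $O_s$ be the set of $u\in\mathcal T$ at which $\tilde f(\cdot,s)/a$ is not $(10K_0K,\alpha)$-Hölder. It is Borel, since the points at which a function is Hölder with given parameters form a closed set. On $\mathcal A$, Lemma 5 and (10) give $\nu(O_s)\ge1/(2q^2)$ for every $s$. On the other hand, (ii) requires $\xi_s\notin O_s$ for every $s$.

*Some $\xi_s$ is a rough point.* Condition on the sample and on any internal randomness of $\tilde f$. The $\xi_s$ remain independent, because the likelihood factorizes over $s$.

Let $n_s(u)$ be the number of sample points in $B((u,s),\gamma)$, and let $I_s=\int3^{n_s}d\nu$. Divide the likelihood by that of the unmodified function $(u,s)\mapsto a\,g(u)$. This shows that the posterior density of $\xi_s$ with respect to $\nu$ is proportional to a function lying between $3^{-n_s}$ and $3^{n_s}$. By Cauchy–Schwarz, the posterior probability $P_s$ that $\xi_s\in O_s$ satisfies
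$$P_s\ge\frac1{I_s}\int_{O_s}3^{-n_s}d\nu\ge\frac{\nu(O_s)^2}{I_s^2}.$$

By (7), $\mathbb EI_s\le\exp(2n(4\beta)^{-q}/M)\le n^{1/8}$. So with probability at least $3/4$, the average of the $I_s$ is at most $4n^{1/8}$. On the intersection of this event with $\mathcal A$, Jensen's inequality gives
$$\sum_sP_s\ge\frac M{64q^4n^{1/4}}\ge2,$$
since $M\ge\sqrt n$ and $q\le\ln n$. There, (ii) has posterior probability at most $\prod_s(1-P_s)\le e^{-2}$.

Averaged over $\xi$, conditions (i) and (ii) therefore hold together with probability at most $1/4+e^{-2}<3/4$. This is the required contradiction. $\square$

*Proof of Proposition 1.* (a) Let $\xi$ be uniform on $[0,t]$. Approximate $f(x)=(1+x)/3$ within $t$ by a step function whose jumps lie in $\xi+t\mathbb Z$. This function is $\alpha$-Hölder at every other point, and its sample law is within $nt$ of that of $f$ in total variation.

So under $f$, with $\xi$ independent of the sample, $\tilde f$ has derivative zero off $\xi+t\mathbb Z$ with probability at least $3/4-nt$. A nonconstant function fails to have derivative zero at some point, and any given point lies in $\xi+t\mathbb Z$ with probability $0$. Thus $\tilde f$ is constant with probability at least $3/4-nt$. Let $t\to0$.

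(b) Let $a=cn^{-1/3}\le1/8$ and $\lambda=(1/2-a)/2$. The function $f_1(y)=f_0(y)+(a-\lambda y)_+$ is $\lambda$-Lipschitz at $0$. The sample laws of $f_1$ and $f_0$ have Kullback–Leibler divergence $O(na^3)$, so they are within $1/4$ in total variation when $c$ is small.

Under $f_0$, with probability at least $1/2$, we therefore have $|\tilde f(2)-\tilde f(0)|\le2\lambda=1/2-a$. Since $f_0(2)-f_0(0)=1/2$, one of the two errors is at least $a/2$. $\square$
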